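\documentclass{amsart}
\usepackage[margin=27truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tf}{\widetilde{f}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}

\title[Critical smoothing schedules for accelerated gradient methods]{Critical smoothing schedules for continuous-time accelerated gradient methods with arbitrary smooth approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
This paper determines how fast the smoothing parameter $\mu(t)$ of a continuous-time accelerated gradient method must decay when the smooth approximation is only known to have accuracy of order $\mu$.
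Existing analyses also require Lipschitz continuity in $\mu$, and then the damping coefficient $3/t$ with $\mu(t)=t^{-p}$ gives the rate $\cO(t^{-2})$ for $p>2$.
Without this requirement, the rate is shown to be guaranteed if and only if $t^2\sqrt{\mu(t)}$ is integrable, which means $p>6$.
For polyhedral objective functions on $\R^n$, the threshold depends on the dimension: the rate is guaranteed if and only if $p>6-2^{2-n}$, and convergence to the optimal value is guaranteed if and only if $p>2-2^{1-n}$.
The worst-case exponents below these thresholds are also determined, and they are attained by approximations that are infinitely differentiable in both arguments.
No other damping coefficient lowers the dimension-free threshold $6$, whereas a piecewise constant schedule recovers the condition $p>2$.
\end{abstract}
\maketitle

\section{Introduction}
Smoothing \cite{Ne05,Be17} makes the accelerated gradient methods available for a nondifferentiable convex function $f$.
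The function is replaced with an approximation $\tf(\cdot,\mu)$ whose error is at most $\beta\mu$, and $\mu$ is driven to zero.
For the ordinary differential equation (ODE) model of \cite{Su16}, the resulting system is
\begin{equation}\label{ODE}
\ddot x(t)+\frac Ct\dot x(t)+\nabla_x\tf(x(t),\mu(t))=0.
\end{equation}
Qu and Bian \cite{Qu22} proved the rate $\cO(t^{-2})$ for $C\ge3$ and $\int^\infty t\mu(t)\dd t<\infty$.
Toyoda, Nishioka, and Tanaka \cite{To24} extended the analysis to their unified Euler--Lagrange system, and penalty-based approximations of supremum functions were recently treated in \cite{Ad26}.

The report \cite{To24} states two definitions.
The first is the textbook definition of a smooth approximation, which constrains each function $\tf(\cdot,\mu)$ separately.
The second, taken from \cite{To23}, adds $-\beta\le\nabla_\mu\tf\le0$, and the convergence theorem is proved only for the second.
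Similarly, \cite{Qu22} assumes
\begin{equation}\label{Lip}
|\nabla_\mu\tf(x,\mu)|\le\beta.
\end{equation}
The Moreau envelope and the log-sum-exp function satisfy such a bound.
However, nothing enforces it for an approximation that is computed separately for each tolerance.
Moreover, the final estimates of \cite{To24} contain only the accuracy $\beta\mu(t)$, so the bound may look like a convenience of the proof.
This paper asks what the first definition alone guarantees.
The contributions are as follows:
\begin{enumerate}
\item For $0<C\le3$, the rate $\cO(t^{-2C/3})$ of the differentiable case \cite{At19} holds for all objective functions and all smooth approximations if and only if $\int^\infty t^{2C/3}\sqrt{\mu(t)}\dd t<\infty$.
For $\mu(t)=t^{-p}$ with $p<2$, the objective function value can diverge.
\item For polyhedral functions, the worst-case effect of the smoothing is determined in every dimension $n$ up to logarithmic factors.
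For $C=3$, the exact critical values of $p$ are $4,5,5.5,5.75,\dots$ for $n=1,2,3,4,\dots$.
This is the main result.
\item No damping coefficient gives a dimension-free rate $\cO(t^{-2})$ for $p<6$.
In contrast, freezing $\mu$ on dyadic time intervals restores the existing rates without Eq.~\eqref{Lip}.
\end{enumerate}
Table~\ref{tab} compares the results with the existing ones.

\begin{table}[htbp]
\centering\footnotesize
\caption{Guarantees on $f(x(t))-f^*$ for $C=3$ and $\mu(t)=t^{-p}$, $p>0$. The rate is $t^{-\min\{q,2\}}$ up to logarithmic factors. Only the first row assumes Eq.~\eqref{Lip}.}\label{tab}
\begin{tabular}{lllll}
\hline
Section & Setting & $q$ & Rate $\cO(t^{-2})$ & Convergence\\\hline
(see \cite{Qu22,To24}) & Lipschitz in $\mu$ & $p$ & if $p>2$ & always\\
Section~\ref{sec:gen} & General $f$ & $p/2-1$ & iff $p>6$ & iff $p>2$\\
Section~\ref{sec:poly} & Polyhedral $f$ on $\R^n$ & $\dfrac{2^n(p-2)+2}{2^{n+1}-1}$ & iff $p>6-2^{2-n}$ & iff $p>2-2^{1-n}$\\
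Section~\ref{sec:ext} & Frozen schedule & $p$ & if $p>2$ & always\\\hline
\end{tabular}
\end{table}

\section{Preliminaries and Notations}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm, and $e_i$ is the $i$th coordinate vector.
The letter $K$ denotes a positive constant that may change between occurrences.
\item The $\eps$-subdifferential $\partial_\eps f(x)$ consists of the vectors $g$ such that $f(y)\ge f(x)+g^\top(y-x)-\eps$ for all $y$.
If $f$ is $G$-Lipschitz, these vectors satisfy $\|g\|\le G$.
Two standard formulae are used \cite[Chapter XI]{HL93}.
For a positively homogeneous convex function,
\begin{equation}\label{hom}
\partial_\eps f(x)=\{g\in\partial f(0): g^\top x\ge f(x)-\eps\}.
\end{equation}
For a polyhedral function $f(x)=\max_{1\le i\le m}(a_i^\top x+b_i)$, with $\gap_i(x)=f(x)-a_i^\top x-b_i$,
\begin{equation}\label{poly}
\partial_\eps f(x)=\Bigl\{\sum_i\lambda_ia_i:\lambda_i\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_i\gap_i(x)\le\eps\Bigr\}.
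\end{equation}
\item A curve with locally absolutely continuous velocity is called an \emph{$\eps$-trajectory} of $f$ with damping coefficient $\gamma(t)$ if, almost everywhere,
\[
\ddot x(t)+\gamma(t)\dot x(t)+g(t)=0,\qquad g(t)\in\partial_\eps f(x(t)).
\]
The tolerance $\eps$ may depend on $t$.
\item The \emph{energy defect} of $(x,g)$ on $I=[a,b]$ is
\[
W(I)=f(x(b))-f(x(a))-\int_a^bg^\top\dot x\dd t,
\]
and its density is denoted by $\dot W$.
Along an $\eps$-trajectory, the energy $\frac12\|\dot x\|^2+f(x)$ has the derivative $\dot W-\gamma\|\dot x\|^2$.
\end{itemize}

\section{General Results using Energy Defect}\label{sec:gen}
The following definition is Definition 10.43 of \cite{Be17} and Definition 1 of \cite{To24}.
\begin{definition}\label{def}
$\tf:\R^n\times\R_{>0}\to\R$ is a \emph{smooth approximation} of $f$ with parameters $(\alpha,\beta)$ if, for every $\mu>0$, the function $\tf(\cdot,\mu)$ is convex, has an $(\alpha/\mu)$-Lipschitz gradient, and satisfies $\tf(\cdot,\mu)\le f\le\tf(\cdot,\mu)+\beta\mu$.
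It is called a \emph{$C^\infty$ approximation} if it is also infinitely differentiable in $(x,\mu)$.
\end{definition}
The following setting is used unless otherwise stated.
\begin{assumption}\label{ass}\mbox{}
\begin{itemize}
\item $f:\R^n\to\R$ is convex and $G$-Lipschitz, and it attains its minimum $f^*$ at $x^*$.
\item $\mu:[t_0,\infty)\to\R_{>0}$ is of class $C^\infty$, with $t_0>0$, $\dot\mu<0$, and $\mu(t)\to0$.
\item $C>0$ and $\rho=\min\{2,2C/3\}$.
\end{itemize}
\end{assumption}
\begin{remark}
The Lipschitz continuity of $f$ is not a restriction.
Definition~\ref{def} gives $\|\nabla_x\tf(x^*,\mu)\|^2\le2\alpha\beta$, and hence $f(x)-f^*\le\beta\mu+\sqrt{2\alpha\beta}\,r+\alpha r^2/(2\mu)$ with $r=\|x-x^*\|$.
Minimization over $\mu$ shows that the convex function $f$ grows at most linearly.
\end{remark}
For a solution of Eq.~\eqref{ODE}, the vector $g=\nabla_x\tf(x,\mu)$ satisfies
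\[
f(y)\ge\tf(y,\mu)\ge f(x)-\beta\mu+g^\top(y-x).
\]
Thus, the solution is a $\beta\mu(t)$-trajectory, and the upper bounds below use only this fact.
In particular, $\|g\|\le G$ results in
\begin{equation}\label{crude}
\|\dot x(t)\|\le Kt,\qquad\|\ddot x(t)\|\le K.
\end{equation}

\subsection{Lyapunov Function}
Let $T_j=2^jt_0$, and let $W_j\ge0$ be the supremum of $W(I)$ over the intervals $I\subset[T_j,T_{j+1}]$.
The following lemma reduces the convergence analysis to an estimate of $W_j$.
\begin{lemma}\label{lem:V}
Under Assumption~\ref{ass}, every solution of Eq.~\eqref{ODE} satisfies
\[
f(x(t))-f^*\le t^{-\rho}\Bigl(K+\sum_{j:\,T_j\le t}T_{j+1}^\rho[W_j+\beta\mu(T_j)]\Bigr).
\]
\end{lemma}
\begin{proof}
The Lyapunov function of \cite{Su16,At19} is evaluated with $f$ itself rather than with $\tf$.
With $y=x-x^*$, let
\[
V=t^\rho(f(x)-f^*)+\tfrac12t^{\rho-2}\bigl(\|\rho y+t\dot x\|^2+\rho(C+1-2\rho)\|y\|^2\bigr).
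\]
Since $C+1-2\rho\ge0$, the inequality $V\ge t^\rho(f(x)-f^*)$ holds.
Differentiation gives, almost everywhere,
\begin{align*}
\dot V={}&t^\rho\dot W+\rho t^{\rho-1}[f(x)-f^*-g^\top y]
-(C-\tfrac32\rho)t^{\rho-1}\|\dot x\|^2\\
&-\tfrac12\rho(2-\rho)(C+1-\rho)t^{\rho-3}\|y\|^2
\ \le\ t^\rho\dot W+\rho t^{\rho-1}\beta\mu(t).
\end{align*}
For $t\in[T_j,T_{j+1}]$, integration by parts gives
\[
\int_{T_j}^tu^\rho\dot W\dd u=T_j^\rho W([T_j,t])+\int_{T_j}^t\rho u^{\rho-1}W([u,t])\dd u\le t^\rho W_j.
\]
Summation proves the claim with $K=V(t_0)$.
\end{proof}

\begin{theorem}\label{thm:up}
Under Assumption~\ref{ass}, for every smooth approximation, every solution of Eq.~\eqref{ODE} satisfies
\[
f(x(t))-f^*=\cO\Bigl(t^{-\rho}\Bigl[1+\int_{t_0}^tu^\rho\sqrt{\mu(u)}\dd u\Bigr]\Bigr).
\]
\end{theorem}
\begin{proof}
Let $I=[a,b]\subset[T_j,T_{j+1}]$, $\eps=\beta\mu(T_j)$, and $\tau=\sqrt\eps$.
The restriction of $x$ to $I$ is extended to $[a-\tau,a]$ with constant velocity.
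For $u\in I$, Eq.~\eqref{crude} gives
\[
f(x(u))-f(x(u-\tau))\le g^\top(u)[x(u)-x(u-\tau)]+\eps\le\tau g^\top(u)\dot x(u)+K\tau^2+\eps.
\]
After integration over $I$ and division by $\tau$, the left side becomes the difference between the averages of $f(x(\cdot))$ over $[b-\tau,b]$ and $[a-\tau,a]$.
This difference is at least $f(x(b))-f(x(a))-G\tau\max_I\|\dot x\|$.
Therefore, $W_j+\beta\mu(T_j)\le KT_j\sqrt{\mu(T_j)}$.
Since $\mu$ decreases, $T_j^{\rho+1}\sqrt{\mu(T_j)}\le K\int_{T_{j-1}}^{T_j}u^\rho\sqrt{\mu(u)}\dd u$ for $j\ge1$, and Lemma~\ref{lem:V} applies.
\end{proof}

\begin{remark}
For $C\ge3$, the theorem also holds for the Euler--Lagrange system of \cite{To24} with the Bregman divergence $\mathcal D_h$ of a strongly convex $C^2$ function $h$:
\[
\ddot x+(C/t)\dot x+[\nabla^2h(z)]^{-1}\nabla_x\tf(x,\mu(t))=0,\qquad z=x+t\dot x/(C-1).
\]
Indeed, Eq.~\eqref{crude} remains valid, and $V=t^2(f(x)-f^*)+(C-1)^2\mathcal D_h(x^*,z)$ satisfies $\dot V\le t^2\dot W+(C-1)t\beta\mu(t)$.
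\end{remark}

\subsection{Worst-Case Smooth Approximations}
Conversely, an $\eps$-trajectory is a solution of the ODE for a suitable smooth approximation.
\begin{lemma}\label{lem:real}
Under Assumption~\ref{ass}, let $g(t)\in\partial_{\beta\mu(t)/2}f(x(t))$ for all $t$ in an interval $I\subset[t_0,\infty)$.
Then there is a smooth approximation with parameters $(14G^2/\beta,\beta)$ such that $\nabla_x\tf(x(t),\mu(t))=g(t)$ on $I$.
If $I=[t_1,\infty)$ and $x,g$ are of class $C^\infty$, there is a $C^\infty$ approximation with these parameters such that the equality holds for $t\ge t_1+1$.
\end{lemma}
\begin{proof}
Fix a convex $C^\infty$ function $\psi$ with $\psi(u)=\max\{u,0\}$ for $|u|\ge1$.
For $\mu>0$ and a pair $(x,g)$ with $g\in\partial_{\beta\mu/2}f(x)$, let $r=\beta\mu/(14G)$ and
\[
\ell(y)=f(x)+g^\top(y-x)+5Gr,\qquad F(y)=f(y)+Gr\,\psi\Bigl(\frac{\ell(y)-f(y)}{Gr}\Bigr).
\]
As a function of $(f,\ell)$, the last expression is convex, and its partial derivatives are nonnegative and sum to one.
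Hence, $F$ is convex and $G$-Lipschitz.
The bound $\ell-f\le12Gr$ gives $0\le F-f\le12Gr$.
For $\|y-x\|\le2r$, the bound $\ell-f\ge Gr$ gives $F=\ell$.

Let $F_1$ be the convolution of $F$ with a fixed even mollifier scaled to radius $r$.
Then $0\le F_1-f\le13Gr$, and $F_1=\ell$ for $\|y-x\|\le r$.
Define
\[
\tf(y,\mu)=\min_{y'}\Bigl\{F_1(y')+\frac{G}{2r}\|y-y'\|^2\Bigr\}-13Gr.
\]
The Moreau envelope in this formula lies between $F_1-Gr/2$ and $F_1$ and has a $(G/r)$-Lipschitz gradient, so the conditions of Definition~\ref{def} hold.
For $y=x$, the minimizer is $x-(r/G)g$, and the gradient is $g$.

The first claim follows by using the pair $(x(t),g(t))$ for $\mu=\mu(t)$, $t\in I$, and the pair $(x^*,0)$ for the other values of $\mu$.
If the pair depends smoothly on $\mu$, then $F_1$ is jointly $C^\infty$, and so is $\tf$ by the implicit function theorem.
For the second claim, the two families are joined by a convex combination whose weight is a smooth cutoff function of $\mu$.
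\end{proof}
The solution given by the second claim extends backward to $t_0$, because the gradient is globally Lipschitz in $x$ on compact time intervals.
It therefore suffices to construct trajectories for large $t$.

\begin{theorem}\label{thm:low}
Under Assumption~\ref{ass}, let $f(x)=\|x\|$ on $\R^2$ and $\beta>0$.
In each case below, there are a $C^\infty$ approximation and a solution of Eq.~\eqref{ODE} with the stated behavior.
\begin{enumerate}
\item If $C\le3$ and $\int^\infty t^\rho\sqrt{\mu(t)}\dd t=\infty$, then $t^\rho f(x(t))$ is unbounded.
\item If $\mu(t)=t^{-p}$, then $f(x(t))=\kappa t^{1-p/2}$ for some $\kappa>0$ and all large $t$.
\end{enumerate}
\end{theorem}
\begin{proof}
Identify $\R^2$ with $\mathbb C$, and write $r=|x|$ and $\eps=\beta\mu(t)/2$.
By Eq.~\eqref{hom} and Lemma~\ref{lem:real}, it suffices to find a $C^\infty$ curve with $|g|\le1$ and $\operatorname{Re}(\bar gx)\ge r-\eps$.

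(1) Both conditions are satisfied by the feedback
\[
g=\frac xr\cdot\frac{\sqrt r-i\sqrt\eps}{\sqrt{r+\eps}}.
\]
The weighted angular momentum $J=t^C\operatorname{Im}(\bar x\dot x)$ satisfies $\dot J=t^Cr\sqrt{\eps/(r+\eps)}$.
Choose initial data with $J(t_0)>0$.
Then $t^Cr|\dot x|\ge J\ge J(t_0)$, and by Eq.~\eqref{crude} the solution avoids the origin and is global and smooth.

Suppose that $r=\cO(t^{-\rho})$.
Taylor's formula with step $t^{-\rho/2}$ and the boundedness of $\ddot x$ give $|\dot x|=\cO(t^{-\rho/2})$.
Since $C=3\rho/2$, it follows that $J$ is bounded and $r\ge t^{-\rho}/K$.
Hence, $\dot J\ge t^\rho m(t)/K$ with $m(t)=\min\{t^{-\rho/2},\sqrt{\mu(t)}\}$, and $t^\rho m(t)$ is integrable.
As $m$ decreases, $m(t)=\cO(t^{-\rho-1})$.
Thus $m=\sqrt\mu$ for large $t$, which contradicts the assumed divergence.

(2) For large $t$, let $x=r\mathrm e^{i\phi}$ with $r=\kappa t^{1-p/2}$, and define $\omega=\dot\phi>0$ by $r\omega^2=1-\eps/r+\ddot r+C\dot r/t$.
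The right side equals $1+bt^{-1-p/2}$ for a constant $b$.
Then
\[
g=\mathrm e^{i\phi}(1-\eps/r-iv),\qquad v=r\dot\omega+2\dot r\omega+Cr\omega/t.
\]
For large $t$, the bound $v^2\le Kr/t^2=K\kappa^2t^{-p}/r$ holds with $K$ depending only on $p$ and $C$.
If $K\kappa^2\le\beta/2$, then $|g|^2\le(1-\eps/r)^2+\eps/r\le1$ and $\operatorname{Re}(\bar gx)=r-\eps$.
\end{proof}

\subsection{Comparison with Existing Studies}
Under Eq.~\eqref{Lip}, the chain rule gives $W([a,b])=[f-\tf\,]_a^b+\int_a^b\dot\mu\nabla_\mu\tf\dd t$, and hence $W_j\le2\beta\mu(T_j)$.
Lemma~\ref{lem:V} then reproduces the rate of \cite{Qu22,To24} for Eq.~\eqref{ODE}.
The results for additive gradient errors \cite[Theorem 5.1]{At19} require a weighted integral of the error to be finite.
They do not apply directly here, because near a kink an $\eps$-subgradient can stay at a fixed distance from $\partial f(x)$ however small $\eps$ is.

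The closest counterpart of this section is the inexact oracle theory of Devolder, Glineur, and Nesterov \cite{De14}, in which $N$ accelerated iterations with accuracy $\eps$ accumulate an error of order $N\eps$.
Theorems~\ref{thm:up} and \ref{thm:low} show that the accumulation also occurs without discretization, as if one iteration took a time of order $\sqrt\eps$.
The next section shows that this correspondence fails for every fixed polyhedral function.

\section{Case of Polyhedral Objective Functions}\label{sec:poly}
Throughout this section, $\mu(t)=t^{-p}$ with $p>0$.
The exponents obtained below are summarized in advance:
\begin{equation}\label{exps}
\theta_0=0,\qquad\theta_k=\frac2{3-\theta_{k-1}}=1-\frac1{2^{k+1}-1},\qquad
q_k=p-\theta_k\Bigl(1+\frac p2\Bigr)=\frac{2^k(p-2)+2}{2^{k+1}-1}.
\end{equation}
The recursion has the following interpretation for $\eps=1$.
Suppose that $k-1$ coordinates can gain the energy $\tau^{\theta_{k-1}}$ in time $\tau$.
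A further coordinate with energy $E$ oscillates with a period of order $\sqrt E$, and it can collect their gain once per period.
This suggests $\dot E\approx E^{(\theta_{k-1}-1)/2}$, that is, $E\approx\tau^{\theta_k}$.
The next two subsections prove that this cascade is optimal up to logarithmic factors and that it can be realized.

\subsection{Upper Bound}
The \emph{rank} of the slopes $a_1,\dots,a_m$ is the dimension of the span of their differences.
For the induction, the following lemma allows an external force $\xi$ and does not assume that $f$ is bounded below.
\begin{lemma}\label{lem:poly}
Fix $C>0$ and slopes $a_1,\dots,a_m$ of rank $k$.
There are $\eta\in(0,1]$ and $K$ such that the following holds for all offsets $b_i$, all $\tau\ge1$, and all $S\ge2$.
Let $f(x)=\max_i(a_i^\top x+b_i)$, and let $x$ be a curve of arc length at most $S$ on a compact interval $I$ with $|I|\le\tau$.
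If
\[
\ddot x+\gamma\dot x+g=\xi,\qquad g\in\partial_1f(x),\qquad0\le\gamma\le C/\tau,\qquad\|\xi\|\le\eta
\]
almost everywhere, then
\[
W(I)\le K\Bigl(\tau^{\theta_k}\log^kS+\int_I\|\xi\|\|\dot x\|\dd t\Bigr).
\]
\end{lemma}
\begin{proof}
The proof is by induction on $k$.
For $k=0$, $f$ is affine and $W=0$.
Let $k\ge1$ and $G=\max_i\|a_i\|$.
All constants below depend only on $C$ and the slopes.

\emph{Step 1: Reduction.}
All slopes have the same component orthogonal to the span of their differences, and this component cancels in $W$.
Projection of $x$, $g$, $\xi$, and the slopes onto that span preserves the hypotheses and does not increase the right side of the claim.
Hence, the ambient space may be taken to be $\R^k$.
With a large constant $\Lambda_0\ge1$, set
\[
\Lambda=\Lambda_0\tau^{\theta_k/2},\qquad E=\tfrac12\|\dot x\|^2+f(x)-\inf f\in[0,\infty].
\]
An interval is called \emph{directed} if $w^\top\dot x\ge c_0\|\dot x\|$ on it for some fixed unit vector $w$.
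The constant $c_0\in(0,1/3]$ is determined in Step 2.

\emph{Step 2: Decomposition at high energy.}
Let $M=\mathrm e^C(G+1)$.
This step shows that an interval $[a,b]\subset I$ with $b-a\le\Lambda/(6M)$ and $E(a)\ge\Lambda^2$ splits into at most $K$ directed intervals.

The vector $v(t)=\exp(\int_a^t\gamma)\dot x(t)$ satisfies $\dot v=-\exp(\int_a^t\gamma)(g-\xi)$ and $\|\dot v\|\le M$.
Thus, a subinterval that contains $t'$ and has length at most $\|v(t')\|/(2M)$ is directed.
This settles the case $\|\dot x(a)\|\ge\Lambda/3$.

Otherwise, $f(x(a))-\inf f>\Lambda^2/2$, and the arc length on $[a,b]$ is at most $\Lambda^2/(12M)$.
Each gap is $2G$-Lipschitz, so it changes by at most $\Lambda^2/4$.
Let $J=\{i:\gap_i(x(a))\le\Lambda^2/2\}$.
The convex hull of $\{a_i\}_{i\in J}$ does not contain zero, since otherwise the corresponding convex combination of affine functions would give $\inf f\ge f(x(a))-\Lambda^2/2$.
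Hence, some unit vector $w$ satisfies $w^\top a_i\ge2\kappa$ for $i\in J$.
Here $\kappa>0$ can be chosen uniformly over the finitely many possible sets $J$.
In Eq.~\eqref{poly}, the total weight outside $J$ is at most $4/\Lambda^2$.
For large $\Lambda_0$ and small $\eta$, it follows that $w^\top\dot v\le-\kappa$ on $[a,b]$.

Let $\|v\|$ attain its minimum $v_*$ over $[a,b]$ at $t_*$.
If $|t-t_*|\ge2v_*/\kappa$, then $w^\top v(t)$ has the sign of $t_*-t$, and
\[
|w^\top v(t)|\ge\tfrac\kappa2|t-t_*|,\qquad\|v(t)\|\le(M+\tfrac\kappa2)|t-t_*|.
\]
These times form at most two directed intervals if $c_0\le\kappa/(2M+\kappa)$.
The rest splits into at most $1+8M/\kappa$ intervals of length at most $v_*/(2M)$, which are also directed.

\emph{Step 3: Estimate on a directed interval.}
This step shows that a directed interval $I'\subset I$ with $|I'|\le\Lambda$ satisfies
\begin{equation}\label{directed}
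W(I')\le K\Bigl(\Lambda^{\theta_{k-1}}\log^kS+\int_{I'}\|\xi\|\|\dot x\|\dd t\Bigr).
\end{equation}
Any $k+1$ affinely independent slopes determine one point $z$ at which their affine functions agree.
Let $Z$ be the set of these points, so that $1\le|Z|\le2^m$.
If the corresponding $k+1$ gaps at $x$ are at most $\delta$, then $\|x-z\|\le K\delta$.
Consequently, there is $c_1>0$ such that, for $x\notin Z$, the slopes indexed by
\[
J(x)=\{i:\gap_i(x)\le c_1\dist(x,Z)\}
\]
have rank less than $k$.
Let $\eta'$ be the smallest of the constants $\eta$ for the subfamilies of lower rank.
Require $\eta\le\eta'/2$, and set $D_0=\max\{1,8G/(c_1\eta')\}$ and $c_2=\min\{1,c_1/(4G)\}$.

The interval $I'$ is cut successively into pieces.
A piece starting at $\bar x$, with $D=\dist(\bar x,Z)$, ends when its arc length reaches $c_2\max\{D,D_0\}$ or when $I'$ ends.
Each complete piece contributes at least $c_2/3$ to
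\[
\int_{I'}\frac{\|\dot x\|\dd t}{1+\dist(x,Z)}\le\frac1{c_0}\sum_{z\in Z}\int_{I'}\frac{w^\top\dot x\dd t}{1+|w^\top(x-z)|}\le K\log S.
\]
Thus, there are at most $K\log S$ pieces.

On a piece with $D\le D_0$, the defect is at most $2Gc_2D_0$.
On a piece with $D>D_0$, the gaps outside $J=J(\bar x)$ remain at least $c_1D/2$.
Hence, $f$ agrees along the piece with $f_J(x)=\max_{i\in J}(a_i^\top x+b_i)$, and the weight outside $J$ in Eq.~\eqref{poly} is at most $2/(c_1D)$.
Moving this weight to an active index shows that the projection $g_J$ of $g$ onto $\partial_1f_J(x)$ satisfies
\[
\|g_J-g\|\le4G/(c_1D)\le\eta'/2,\qquad\int\|g_J-g\|\|\dot x\|\dd t\le4Gc_2/c_1.
\]
The induction hypothesis applies to $f_J$ and $g_J$, with the force $\xi+g_J-g$ and with $\min\{\Lambda,\tau\}$ in place of $\tau$.
The defects for $(f,g)$ and $(f_J,g_J)$ differ by at most the last integral.
The defect of the piece is therefore at most $K(\Lambda^{\theta_{k-1}}\log^{k-1}S+\int\|\xi\|\|\dot x\|\dd t)$.
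Summation proves Eq.~\eqref{directed}.

\emph{Step 4: Summation.}
Select those components of $\{t\in I:E(t)>\Lambda^2\}$ that have length at least $\Lambda$ or contain an endpoint of $I$.
There are at most $2+\tau/\Lambda$ of them.
By Step 2, they split into at most $K(1+\tau/\Lambda)$ directed intervals of length at most $\Lambda$.
Since $\tau\le\Lambda^{2/\theta_k}=\Lambda^{3-\theta_{k-1}}$, Eq.~\eqref{directed} bounds their total defect by $K(\Lambda^2\log^kS+\int_I\|\xi\|\|\dot x\|\dd t)$.
If $\inf f=-\infty$, this covers all of $I$.

Otherwise, the remaining times form finitely many closed intervals.
At each of their endpoints $E=\Lambda^2$, except possibly at an endpoint of $I$, where $0\le E\le\Lambda^2$.
The increments of $E$ over these intervals therefore sum to at most $\Lambda^2$.
Each remaining time is at most $\Lambda$ later than a time with $E\le\Lambda^2$, so $\|\dot x\|\le K\Lambda$ there.
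The identity
\[
\dot W=\dot E+\gamma\|\dot x\|^2-\xi^\top\dot x
\]
and $\int_I\gamma\le C$ bound the remaining defect by $K\Lambda^2+\int_I\|\xi\|\|\dot x\|\dd t$.
The claim follows from $\Lambda^2=\Lambda_0^2\tau^{\theta_k}$.
\end{proof}

\begin{theorem}\label{thm:polyup}
Under Assumption~\ref{ass}, let $f$ be polyhedral on $\R^n$ and $\mu(t)=t^{-p}$.
For every smooth approximation, every solution of Eq.~\eqref{ODE} satisfies
\[
f(x(t))-f^*=\begin{cases}
\cO(t^{-\rho})&(q_n>\rho),\\
\cO(t^{-\rho}\log^{n+1}t)&(q_n=\rho),\\
\cO(t^{-q_n}\log^nt)&(q_n<\rho).
\end{cases}
\]
\end{theorem}
\begin{proof}
For large $j$, let $\eps=\beta T_j^{-p}$ and $\tau=T_j/\sqrt\eps$.
On $[\tau,2\tau]$, the curve $u\mapsto x(\sqrt\eps\,u)/\eps$ is a $1$-trajectory of $f(\eps\,\cdot)/\eps$, which has the same slopes as $f$.
Its damping coefficient is at most $C/\tau$, its arc length is at most $K\tau^2$ by Eq.~\eqref{crude}, and its defect is $W/\eps$.
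Since the rank is at most $n$, Lemma~\ref{lem:poly} gives
\[
W_j+\eps\le K\eps\tau^{\theta_n}\log^n\tau\le KT_j^{-q_n}\log^nT_j.
\]
Lemma~\ref{lem:V} completes the proof.
\end{proof}

\subsection{Lower Bound}
The worst-case functions $f_k:\R^k\to\R$ are defined by
\begin{equation}\label{fk}
f_1(s)=|s|,\qquad f_k(y,s)=\max\{s+f_{k-1}(y),\,-s+3f_{k-1}(y)\}.
\end{equation}
They are polyhedral, positively homogeneous, and positive outside the origin.
Moreover, $f_k(y,s)\ge|s|=f_k(0,s)$.
The kink in the last coordinate is located at $s=f_{k-1}(y)$, so the other coordinates can displace it.
The construction times this displacement so that energy is gained at each oscillation, in the spirit of Fermi acceleration by a moving wall \cite{Zh98}.

The motion of the last coordinate is described first.
Let $\gamma:\R\to\R$ be continuous with $|\gamma|\le\Gamma$.
Both signs are allowed because time will be reversed.
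A \emph{stroke} with threshold $r$ and amplitude $D>0$ is the solution of
\[
\ddot s+\gamma\dot s+\sgn(s-r)=0
\]
from rest at $r\pm D$ until the next rest.
If $\Gamma\sqrt D$ is small, then $|\ddot s|=1+\cO(\Gamma\sqrt D)$ during the stroke.
Thus, the stroke crosses $r$ once, at a time $t_c$.
Up to factors $1+\cO(\Gamma\sqrt D)$, each half lasts $\sqrt{2D}$, covers the distance $D$, and has the mean square speed $2D/3$.
Since $|s-r|$ is concave on each half,
\begin{equation}\label{cross}
|s(t)-r|\ge\tfrac12\sqrt D\,|t-t_c|.
\end{equation}
By the energy identity, the final distance from $r$ is exactly $D-\int\gamma\dot s^2\dd t$.

A \emph{cycle} with control $d$ starts at rest at $s=A>0$.
It consists of a downward stroke with threshold $\max\{-d,0\}$ and an upward stroke with threshold $\max\{d,0\}$.
If $\zeta=\Gamma\sqrt A+|d|/A$ is below an absolute constant, its final position $A'$ and its duration $\Delta$ are continuous in $d$ and satisfy
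\begin{equation}\label{cycle}
A'=A+2d-\int\gamma\dot s^2\dd t,\qquad5\sqrt A\le\Delta\le6\sqrt A,\qquad\int\dot s^2\dd t=\tfrac23A\Delta(1+\cO(\zeta))\le4A^{3/2}.
\end{equation}

\begin{lemma}\label{lem:cascade}
For each $k\ge1$, there is $c_k\in(0,1)$ such that the following statements hold for all $\eps>0$, all $\gamma$ as above, and every starting time.
\begin{itemize}
\item[(a)] Let $A\ge\eps/c_k$, $\Gamma\sqrt A\le c_k$, and $|d|\le c_k\eps(A/\eps)^{\theta_{k-1}/2}$.
Then the cycle is the last coordinate of an $\eps$-trajectory of $f_k$ from rest at $Ae_k$ to rest at $A'e_k$.
\item[(b)] Let $\tau\ge\sqrt\eps/c_k$, $\Gamma\tau\le c_k$, and $0\le A\le c_k\eps(\tau/\sqrt\eps)^{\theta_k}$.
Then some $\eps$-trajectory of $f_k$ goes from rest at $Ae_k$ to rest at the origin within time $\tau$.
\end{itemize}
\end{lemma}
\begin{proof}
By the scaling in the proof of Theorem~\ref{thm:polyup}, it suffices to consider $\eps=1$.
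Both statements remain true when $c_k$ is decreased.
Statement (a) holds for $k=1$, because
\begin{equation}\label{relay}
\sgn(s-r)\in\partial_1f_1(s)\qquad(|r|\le1/2).
\end{equation}

\emph{Statement (b) for $k-1$ implies (a) for $k$.}
Consider either stroke of the cycle.
Its amplitude $D$ lies in $[A/2,2A]$, and its threshold satisfies $0\le r\le c_kA^{\theta_{k-1}/2}$.
Let $\tau=\kappa\sqrt D$ with a constant $\kappa\in(0,1]$ fixed below.
Set $\lambda=1$ on the half of the stroke where $s>r$, and $\lambda=3$ on the other half.

On each half, apply (b) in dimension $k-1$ with tolerance $1/9$, starting at time $t_c$ from rest at $(r/\lambda)e_{k-1}$.
On the earlier half, this is done in reversed time, which changes the sign of $\gamma$.
The hypotheses of (b) hold if $c_k$ is sufficiently small in terms of $\kappa$ and $c_{k-1}$.
Let $Y$ be the resulting trajectory, kept at the origin after its arrival, and let $g_Y\in\partial_{1/9}f_{k-1}(Y)$ be its force.

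The curve $y=\lambda Y$ is of class $C^1$, since on both sides $y(t_c)=re_{k-1}$ and $\dot y(t_c)=0$.
It vanishes for $|t-t_c|\ge\tau$, in particular near both ends of the stroke.
As $\Gamma\tau\le1$, its acceleration is bounded by a constant depending only on $k$.
Therefore,
\[
|f_{k-1}(y(t))-r|\le K\min\{|t-t_c|,\tau\}^2\le K\kappa\sqrt D\,|t-t_c|.
\]
Fix $\kappa$ with $K\kappa<1/2$.
By Eq.~\eqref{cross}, $s-f_{k-1}(y)$ then has the sign of $s-r$.
Thus, the branch of Eq.~\eqref{fk} that contains $\lambda f_{k-1}$ is active.
The force of the curve $(y,s)$ is $g=(\lambda g_Y,\sgn(s-r))\in\partial f_k(0)$, and
\[
f_k(y,s)-g^\top(y,s)=\lambda^2[f_{k-1}(Y)-g_Y^\top Y]\le1.
\]
By Eq.~\eqref{hom}, this proves (a).

\emph{Statement (a) for $k$ implies (b) for $k$.}
Let $c\le1/4$ be a constant for which (a) holds, and take $c_k$ much smaller than $c$.
As long as the current position satisfies $A\ge1/c$, perform the cycle with $d=-cA^{\theta_{k-1}/2}$.
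The hypotheses give $\Gamma A^{1/\theta_k}\le c_k$, where $1/\theta_k=(3-\theta_{k-1})/2\ge1$.
Hence, (a) is applicable and $4\Gamma A^{3/2}\le|d|$.
Eq.~\eqref{cycle} gives $0<A'\le A-|d|$, so the hypotheses persist, and
\[
A^{1/\theta_k}-(A')^{1/\theta_k}\ge A^{1/\theta_k-1}|d|=c\sqrt A\ge c\Delta/6.
\]
Initially $A^{1/\theta_k}\le c_k\tau$.
A rest position with $A<1/c$ is thus reached within time $6c_k\tau/c\le\tau/2$.

The remaining motion takes place on the last coordinate axis, where every $1$-trajectory of $f_1$ is a $1$-trajectory of $f_k$.
From rest at $s$ with $|s|>1/2$, perform the stroke with threshold $\frac12\sgn s$, which is admissible by Eq.~\eqref{relay}.
Since $\Gamma\le c_k^2$ is small, the next rest position has modulus at most $\max\{1/2,|s|-1/2\}$.
After at most $2/c$ strokes, the curve rests at some $s_1\in[-1/2,1/2]$.
On this interval $\partial_1f_1=[-1,1]$.
The motion is completed by $s=s_1\chi(t)$, where $\chi$ is a fixed smooth transition from rest at $1$ to rest at $0$ with $|\chi|,|\dot\chi|,|\ddot\chi|\le1$.
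The time spent on the axis is bounded in terms of $c$ alone, so it is at most $1/(2c_k)\le\tau/2$ for small $c_k$.
\end{proof}

\begin{theorem}\label{thm:polylow}
Let $n\ge1$, $C,p,\beta>0$, $\mu(t)=t^{-p}$, and $f=f_n$.
Set $\iota=\theta_n$ if $q_n=2C/3$, and $\iota=0$ otherwise.
There are a $C^\infty$ approximation and a solution of Eq.~\eqref{ODE} such that
\[
\limsup_{t\to\infty}\frac{f(x(t))-f^*}{t^{-q_n}\log^\iota t}>0.
\]
\end{theorem}
\begin{proof}
Let $A(t)=\kappa t^{-q_n}\log^\iota t$ with a small $\kappa>0$, and suppose that the curve is at rest at $A(t)e_n$ at a large time $t$.
Set
\[
A=A(t),\qquad\eps=\beta(2t)^{-p}/4,\qquad\Gamma=C/t,\qquad\bar d=c_n\eps(A/\eps)^{\theta_{n-1}/2}.
\]
Since $-1<q_n<p$, the ratios $\sqrt A/t$, $\eps/A$, and $\bar d/A$ are $\cO(t^{-\delta})$ for some $\delta>0$.
Hence, Lemma~\ref{lem:cascade}(a), with $\gamma(u)=C/\max\{u,t\}$, applies to every $d\in[-\bar d,\bar d]$, and the cycle ends before time $2t$.
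Eq.~\eqref{cycle} and the expansion of $A(t+\Delta)$ give, uniformly in $d$,
\begin{equation}\label{track}
A'-A(t+\Delta)=2d-\frac{A\Delta}t\Bigl(\frac{2C}3-q_n+\frac\iota{\log t}+\cO(t^{-\delta})\Bigr).
\end{equation}
By Eq.~\eqref{exps},
\[
\frac{A\Delta}{t\bar d}\le\frac{6\sqrt\eps}{c_nt}\Bigl(\frac A\eps\Bigr)^{1/\theta_n}=K\kappa^{1/\theta_n}(\log t)^{\iota/\theta_n},
\]
where $K$ is independent of $\kappa$.
For both choices of $\iota$, the second term on the right side of Eq.~\eqref{track} therefore has modulus at most $\bar d$ if $\kappa$ is small and $t$ is large.
The intermediate value theorem provides $d$ with $A'=A(t+\Delta)$.

The construction can thus be repeated.
The starting times $t_j$ tend to infinity, since $t_{j+1}-t_j\ge5\sqrt{A(t_j)}$.
The result is a $\beta\mu(t)/4$-trajectory with $f(x(t_j))=A(t_j)$.
Every cycle starts at rest and the acceleration is bounded, so $\|\dot x\|=\cO(\sqrt{A(t)})=o(t)$ and $\|x\|=o(t^2)$.
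Appendix~\ref{app} converts this curve, for large $t$, into a $\beta\mu(t)/2$-trajectory of class $C^\infty$ at distance $o(t^{-p})=o(A(t))$ from it.
Lemma~\ref{lem:real} completes the proof.
\end{proof}

Theorems~\ref{thm:polyup} and \ref{thm:polylow} give the following exact thresholds, including the boundary cases.
\begin{corollary}
Let $\mu(t)=t^{-p}$.
Consider all polyhedral functions on $\R^n$ that have a minimizer, all their smooth approximations, and all solutions of Eq.~\eqref{ODE}.
\begin{enumerate}
\item For $0<C\le3$, the rate $f(x(t))-f^*=\cO(t^{-2C/3})$ always holds if and only if $q_n>2C/3$.
For $C=3$, this condition is $p>6-2^{2-n}$.
\item For every $C>0$, the convergence $f(x(t))\to f^*$ always holds if and only if $p>2-2^{1-n}$.
\end{enumerate}
\end{corollary}

\section{Extension to Other Damping Coefficients and Schedules}\label{sec:ext}
Since \cite{To24} treats the damping coefficient as a design parameter, one may ask whether another choice removes the loss.
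The following theorem gives a negative answer for dimension-free guarantees.
It adapts the classical worst-case function of nonsmooth optimization \cite{NY83}, and it parallels the use of nonsmooth lower bounds in \cite{De14}.
\begin{theorem}\label{thm:any}
Let $\mu$ satisfy Assumption~\ref{ass}, let $G,R,\beta>0$ and $T>t_0$, and let $\gamma\ge0$ be continuous on $[t_0,T]$.
Set $N=2+\lceil2G(T-t_0)/\sqrt{\beta\mu(T)}\rceil$.
There are a $G$-Lipschitz convex function $f$ on $\R^N$ with a minimizer of norm $R$ and a smooth approximation with parameters $(14G^2/\beta,\beta)$ such that the solution of
\[
\ddot x+\gamma(t)\dot x+\nabla_x\tf(x,\mu(t))=0,\qquad x(t_0)=\dot x(t_0)=0,
\]
satisfies $f(x(t))-f^*=GR/\sqrt N$ on $[t_0,T]$.
\end{theorem}
\begin{proof}
Let $f(x)=G\max\{0,R/\sqrt N-x_1,\dots,R/\sqrt N-x_N\}$ and $\tau=\sqrt{\beta\mu(T)}/G$.
Let $\lambda_1,\dots,\lambda_{N-1}$ be the piecewise linear partition of unity on the grid $t_0,t_0+\tau/2,\dots$, and drive the system by $g=-G\sum_{i<N}\lambda_ie_i$.
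Then $x_i\ge0$ and $x_N=0$, so $f(x(t))=GR/\sqrt N$.
While $\lambda_i>0$, the $i$th coordinate has been accelerated for a time at most $\tau$, and its gap is $Gx_i\le G^2\tau^2/2\le\beta\mu(t)/2$.
Eq.~\eqref{poly} and Lemma~\ref{lem:real} give the claim.
\end{proof}
For $\mu(t)=t^{-p}$, this error has the order $T^{-(p+2)/4}$, which is larger than $T^{-2}$ for $p<6$.
For $p>6$ and $C\ge3$, the proof of Theorem~\ref{thm:up} gives $\cO(t^{-2})$ with a dimension-free constant.

All the lower bounds use a new function $\tf(\cdot,\mu(t))$ at every instant.
This suggests changing $\mu$ in stages, as is familiar from discrete-time continuation schemes \cite{AH16}.
\begin{theorem}\label{thm:stair}
Under Assumption~\ref{ass}, replace $\mu(t)$ in Eq.~\eqref{ODE} with $\mu(T_j)$ for $t\in[T_j,T_{j+1})$.
Then, for every smooth approximation, every solution satisfies
\[
f(x(t))-f^*=\cO\Bigl(t^{-\rho}\Bigl[1+\int_{t_0}^tu^{\rho-1}\mu(u)\dd u\Bigr]\Bigr).
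\]
\end{theorem}
\begin{proof}
On $[T_j,T_{j+1}]$, the defect is the increment of $f-\tf(\cdot,\mu(T_j))$ along the solution, so $W_j\le\beta\mu(T_j)$.
The proof of Lemma~\ref{lem:V} uses only the tolerance $\beta\mu(T_j)$ on this interval and remains valid.
The sum is bounded by the integral as in Theorem~\ref{thm:up}.
\end{proof}

\section{Concluding Remarks}
This paper showed that, for a continuously decreasing schedule, Lipschitz continuity in the smoothing parameter cannot be dropped from the existing convergence theorems.
Without it, the critical decay exponent for the damping coefficient $3/t$ is $6$ in general and $6-2^{2-n}$ for polyhedral functions on $\R^n$.
These are worst-case statements: the approximations attaining them depend on the schedule and the damping coefficient, and the standard approximations satisfying Eq.~\eqref{Lip} are not affected.
When only the accuracy of an approximation is known, Theorem~\ref{thm:stair} shows that a piecewise constant schedule has the better guarantee.
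The exact powers of the logarithm in the polyhedral case remain open.

\appendix
\section{Regularization of the Worst-Case Trajectory}\label{app}
Let $x$ and $g$ be the trajectory and force constructed in the proof of Theorem~\ref{thm:polylow}.
Write $P=\partial f_n(0)$, $\omega(t)=t^{-p-2}$, and $\mathcal Ax=-\ddot x-(C/t)\dot x$, so that $\mathcal Ax=g$.
Take a locally finite smooth partition of unity $\{\chi_j\}$ with compact supports, and mollifiers $\phi_j$.
For large $t$, set
\[
\bar x=\sum_j\chi_j\,(x*\phi_j),\qquad\bar g=\sum_j\chi_j\,(g*\phi_j)\in P.
\]
In the identity $\bar x=x+\sum_j\chi_j(x*\phi_j-x)$, the differences $x*\phi_j-x$ tend to zero in $C^1$ on compact sets as the mollifiers shrink.
The functions $(C/t)\dot x$, $x$, and $\mu$ are continuous.
The mollifiers can therefore be chosen so narrow that
\[
\|\bar x-x\|+\|\dot{\bar x}-\dot x\|+\|\mathcal A\bar x-\bar g\|=o(\omega),\qquad\bar g^\top x\ge f_n(x)-\beta\mu/4-o(\omega).
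\]
Let $\hat x=(1-\omega)\bar x$.
The bounds $\|\dot x\|=o(t)$ and $\|x\|=o(t^2)$ give
\[
\hat g:=\mathcal A\hat x=(1-\omega)\mathcal A\bar x+2\dot\omega\dot{\bar x}+(\ddot\omega+C\dot\omega/t)\bar x=(1-\omega)\bar g+o(\omega).
\]
Since $f_n$ is positive outside the origin, zero is an interior point of $P$.
Hence, $\hat g\in(1-\omega)P+\omega P=P$ for large $t$.
Finally, $\|\hat x-x\|$ and $\|\hat g-\bar g\|\|x\|$ are $o(t^{-p})$, so $\hat g^\top\hat x\ge f_n(\hat x)-\beta\mu/2$ for large $t$.
By Eq.~\eqref{hom}, $\hat x$ is the required trajectory.

\end{document}
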